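# Nonparametric regression, modality and the cost of outlier patches

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonparametric regression is studied when an adversary who has seen the data overwrites patches of consecutive observations. In each window of the design the patches may cover any fraction bounded away from one half. Their effect is described by an explicit effective number of outliers: a patch of length $b$ counts as $\sqrt b$ isolated outliers, and $r$ equally weighted length scales together cost a factor $\sqrt{\log r}$ more than the sum of their separate costs. A multiresolution criterion based on recursively clipped sums of signs attains this bound without knowing the positions or lengths of the patches. It requires independent noise with median zero and density bounded below near zero. Given bounds on the total and effective numbers of outliers, it also controls the number of local extremes. For Gaussian noise the resulting uniform rates over Hölder classes are minimax, provided that they tend to zero and that each permitted length scale may occur at least $\log(\text{number of windows})$ times per window.

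## 1 Non-parametric regression and patches of outliers

We consider the regression model

$$x_i=f(t_i)+\varepsilon_i,\qquad t_i=i/n, \tag{1}$$

in which some runs of consecutive $x_i$ are overwritten before the data $y_1,\dots,y_n$ are recorded. Following Davies and Kovac (2001), we look for a function with few local extremes whose residuals pass a multiresolution test.

Kovac (2003) introduced the robust taut string for such data; see also Dümbgen and Kovac (2009). He showed that it stays bounded when patches of limited length alternate with slightly longer clean stretches. This leaves open how accurately $f$ can be recovered from such data, and which of its peaks can be established.

Minimax theory for contaminated data usually counts outliers and ignores their arrangement. A proportion $\rho$ of outliers causes an error of order $\rho$ (Huber, 1964; Chen, Gao and Ren, 2018). Nonparametric versions are given by Du et al. (2018), Zhao and Wan (2023) and Li and Neykov (2026). Martin and Yohai (1986) study the influence of patches on given time series estimators.

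The closest work is that on untrusted batches (Qiao and Valiant, 2018; Chen, Li and Moitra, 2020). There the sample comes in known batches of one size $b$, and corrupting a proportion $\rho$ of the batches costs $\rho/\sqrt b$. Our patches have unknown boundaries and many different lengths, and the lengths turn out to interact.

Let $n=2^J\ge2$. A *block of level $k$* is a set $\{j2^k+1,\dots,(j+1)2^k\}$. Fix a power of two $w\le n$ and call the blocks of length $w$ *windows*. Let $\ell=(\ell_1,\dots,\ell_p)$ be a list of positive integers. An *$\ell$-adversary* knows $f$, sees $x$ and may randomize. In each window it chooses $p$ intervals, the $j$th of length at most $\ell_j$, and replaces the observations in them by arbitrary numbers. The same list applies to all windows. The case $w=n$ is a budget for the whole sample.

Put

$$q=\sum_j\ell_j,\qquad N_k=\#\{j:2^k\le \ell_j<2^{k+1}\},\qquad u_k=2^{k/2}N_k .$$

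Let $N_*$ be the smallest nonzero $N_k$, and let $u_{(1)}\ge u_{(2)}\ge\cdots$ be the $u_k$ in decreasing order. The *effective number of outliers* is

$$R=\sum_{r\ge1}u_{(r)}\sqrt{\log_2(r+1)} . \tag{2}$$

For isolated outliers $R=q$. For $p$ patches of length $b$ we have $R\asymp p\sqrt b$. If $r\ge2$ levels each have weight $u_k=u$, then $R\asymp ru\sqrt{\log r}$.

We use two conditions on the noise. Normal and Cauchy noise satisfy both.

- **(N1)** The $\varepsilon_i$ are independent with continuous distribution functions $F_i$, and $F_i(0)=1/2$.
- **(N2)** For some $\kappa>0$, $|F_i(z)-1/2|\ge\kappa|z|$ for all $i$ and all $|z|\le1$.

Fix $\eta\in(0,1/2)$ and suppose that $q\le(1/2-\eta)w$. Under (N1) and (N2) we show that a function of Hölder smoothness $\beta$ can be estimated uniformly with an error of order

$$\psi(q,R)=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+1}}+\Big(\frac qn\Big)^{\beta}+\Big(\frac Rn\Big)^{\frac{\beta}{\beta+1}}+\frac Rw , \tag{3}$$

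whenever this quantity is below a small constant. For Gaussian noise and $N_*\ge\log(n/w)$, no method does better. The last condition is void if $w=n$. The same number $R$ determines how high a peak must be before it can be told from an artifact of the patches.

## 2 Robust smoothing in the presence of patches

### 2.1 The taut string method and patches

The robust taut string minimizes

$$\sum_{i=1}^n|y_i-g_i|+\lambda\sum_{i=2}^n|g_i-g_{i-1}|. \tag{4}$$

Its error does not benefit from the outliers being contiguous.

**Proposition 1** *Let $f=0$, let the noise be standard normal and let $\rho=q/w\le1$. Replace the observations at $q$ fixed positions in each window by $1$. With probability at least $1-\exp(-n\rho^2/6)$, every minimizer $g$ of (4), for every $\lambda\ge0$, has $\max_ig_i>\rho/2$.*

*Proof.* The expected number of $y_i>\rho/2$ is at least
$$n\{\rho+(1-\rho)(1/2-0.2\rho)\}\ge n(1/2+0.3\rho).$$
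By Hoeffding's inequality the number exceeds $n/2$ with the stated probability. If then $\max_i g_i\le\rho/2$, more than half of the residuals are positive, and adding a small constant to $g$ decreases (4). ∎

### 2.2 A clipped version of the multiresolution sums

Dümbgen and Johns (2004) and Kovac (2003) judge residuals by sums of their signs. A patch of length $b$ can change such a sum by an amount of order $b$. We clip the sums at every scale to reduce this to about $\sqrt b$.

Set $A=1+\sqrt{2\log(4/\eta)}$ and $D=4A$. For a vector $a=(a_0,\dots,a_J)$ with all $a_k\ge1$ put $\gamma_k=(D+5)\sqrt{a_k}$. Given signs $s_i\in\{-1,0,1\}$, let $T^a_{\{i\}}=s_i$. For a block $B$ of level $k\ge1$ with halves $B',B''$ define

$$T^a_B=\text{the point of }\big[-\gamma_k2^{k/2},\ \gamma_k2^{k/2}\big]\text{ nearest to }T^a_{B'}+T^a_{B''}. \tag{5}$$

Clipping loses some signal at each level, so only a few levels can be clipped hard. Let $\sigma(r)$ be the smallest power of two with $\sigma(r)\ge2\log_2(r+1)$. Let $\mathcal A$ be the set of all rearrangements of $(\sigma(1),\dots,\sigma(J+1))$.

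The user supplies bounds $\bar q$ and $\bar R$ for $q$ and $R$. Put

$$\delta(h)=\sqrt{\frac{\log n}{h}}+\frac{\bar R}{h\wedge w},\qquad c_1=\frac{\eta}{24(D+5)} .$$

A block $I$ of length $h$ is *admissible* if $\bar q\le(1/2-\eta)(h\wedge w)$ and $\delta(h)\le c_1$. We divide an admissible block into sub-blocks of length $m$, where $m$ is the largest power of two with $\sqrt m\le c_1/\delta(h)$.

A vector of residuals is *too positive* on $I$ if for every $a\in\mathcal A$ there is an $a'\in\mathcal A$ such that its signs satisfy

$$T_B^{a\wedge a'}>A\sqrt m\quad\text{for more than half of the sub-blocks }B\text{ of }I. \tag{6}$$

Here $a\wedge a'$ is the coordinatewise minimum. We call $g\in\mathbb R^n$ *adequate* if neither $y-g$ nor $g-y$ is too positive on any admissible block. A function is identified with its values at the $t_i$ where necessary.

Several ingredients are classical. Clipping goes back to Huber (1964), the recursion resembles the remedian of Rousseeuw and Bassett (1990), and the vote is that of the median of means (Nemirovsky and Yudin, 1983). The use of pairs $a,a'$ follows the pairwise testing idea of Birgé (1983).

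### 2.3 Robustness

The criterion accepts $f$ and detects deviations of order $\delta(h)$, whatever the adversary does.

**Theorem 1** *Under (N1) there is an event $\Omega$ of probability at least $1-1/n$, determined by the noise alone, with the following property. Take any bounds $\bar q,\bar R$, any list with $q\le\bar q$ and $R\le\bar R$, any data $y$ that an $\ell$-adversary can produce, any admissible block $I$ and any $g\in\mathbb R^n$. Then on $\Omega$:*

1. *If $g\ge f$ on $I$, then $y-g$ is not too positive on $I$. If $g\le f$ on $I$, then $g-y$ is not too positive on $I$. In particular $f$ is adequate.*
2. *Assume also (N2), and let $d=C_1\delta(|I|)\le1$, where $C_1=D/(\sqrt2\,\kappa c_1)$. If $g\le f-d$ on $I$, then $y-g$ is too positive on $I$. If $g\ge f+d$ on $I$, then $g-y$ is too positive on $I$.*

Conversely, the adversary can imitate every change of order $R/h$ on a stretch of length $h$.

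**Theorem 2** *There is a universal constant $c_2>0$ with the following property. Let $h\ge q$ be a power of two, and let $\mu,\mu'\in\mathbb R^h$ satisfy $\|\mu-\mu'\|_\infty\le c_2R/h$. Then there is a coupling of $X\sim N(\mu,\mathrm{Id})$ and $X'\sim N(\mu',\mathrm{Id})$ such that, with probability at least $1-e^{-N_*}/10$, the two vectors agree outside $p$ intervals of lengths at most $\ell_1,\dots,\ell_p$.*

Both theorems are proved in Section 3. Given $X$, an adversary can draw $X'$ from its conditional law and report it whenever the list permits. Suppose that $N_*\ge\log(n/w)$ and that this is done independently on at most one block in each window. The data are then within total variation distance $1/10$ of uncorrupted data with the altered mean.

Each patch thus costs at least the square root of its length. If patches are to be charged one by one, their price contains an iterated logarithm.

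**Proposition 2** *Let $\varphi_0(b)=\sqrt{b\log_2\log_2(4b)}$. Every list satisfies $R\le\sum_j\varphi_0(\ell_j)$. If $R\le\sum_j\varphi(\ell_j)$ for every list, then $\limsup_{b\to\infty}\varphi(b)/\varphi_0(b)\ge1$.*

*Proof.* The rearrangement inequality gives $R\le\sum_ku_k\sqrt{\log_2(k+2)}$, which implies the first claim. For the second, take $2^{r-1-i}$ patches of length $4^i$ for $0\le i<r$. All $r$ nonzero weights equal $2^{r-1}$, so
$$\sum_{i<r}\sqrt{\log_2(i+2)}\le\sum_{i<r}2^{-i}\varphi(4^i).$$
Now let $r\to\infty$. ∎

### 2.4 Modality

Let $M(g)$ be the number of local extremes of $g$, that is, the number of sign changes among the nonzero differences $g_{i+1}-g_i$. Let $\hat M$ be the smallest modality of an adequate vector. It is well defined because $y$ itself is adequate.

**Theorem 3** *Let $q\le\bar q$ and $R\le\bar R$.*

1. *Under (N1), $\hat M\le M(f)$ on $\Omega$.*
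2. *Assume also (N2). Let $I_0,\dots,I_{s+1}$ be disjoint admissible blocks, ordered from left to right and labelled high and low alternately, with $d_j=C_1\delta(|I_j|)\le1$. Suppose that*
$$\min_{I_j}f-\max_{I_{j'}}f\ge d_j+d_{j'}$$
*whenever $I_j$ is high and $|j-j'|=1$. Then $\hat M\ge s$ on $\Omega$.*
3. *Let the noise be standard normal, $q\le w$ and $N_*\ge\log(n/w)$. Let $\tilde M$ be any statistic with $\mathbb P(\tilde M>0)\le\alpha$ for the zero function and every $\ell$-adversary. Suppose that $f$ vanishes outside a block of length $h$, and that either $h\le q$ or $|f|\le c_2R/(h\wedge w)$. Then $\mathbb P(\tilde M>0)\le\alpha+1/10$ even for uncorrupted data from $f$.*

*Proof.* The first part holds because $f$ is adequate.

By Theorem 1, an adequate $g$ exceeds $\min_{I_j}f-d_j$ somewhere in each high block. It lies below $\max_{I_j}f+d_j$ somewhere in each low block. These $s+2$ values alternate strictly, which gives the second part.

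For the third part, start with data from the zero function. If $h\le q$, the adversary lays its patches end to end over the block and fills it with a sample from $f$. Otherwise it applies Theorem 2 to each sub-block of length $h\wedge w$. ∎

Thus the patch term $R/(h\wedge w)$ in the required height of a peak cannot be improved in order. Neither can the required width, which is of order $q$.

### 2.5 Rates of convergence

Let $e$ be the largest integer smaller than $\beta>0$. Let $\Sigma$ be the class of functions on $[0,1]$ with $|f^{(e)}(s)-f^{(e)}(t)|\le H|s-t|^{\beta-e}$. As in Davies, Kovac and Meise (2009), we regularize within the set of adequate functions.

**Theorem 4** *There are positive constants $c_0,c,C$, depending only on $\beta,H,\eta,\kappa$, such that the following holds for all lists with $q\le(1/2-\eta)w$ and $\psi(q,R)\le c_0$.*

1. *Assume (N1), (N2) and $f\in\Sigma$. Let $q\le\bar q\le(1/2-\eta)w$, $R\le\bar R$ and $\psi(\bar q,\bar R)\le4c_0$. On $\Omega$ every adequate $g\in\Sigma$ satisfies*
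$$\|g-f\|_\infty\le C\psi(\bar q,\bar R).$$
*If $g$ has the smallest modality among these functions, then also $M(g)\le M(f)$.*
2. *Under (N1) and (N2) there is one estimator, depending only on $\beta,H,\eta,\kappa,w$, with $\|\hat f-f\|_\infty\le C\psi(q,R)$ on $\Omega$ for all $f\in\Sigma$ and all such lists.*
3. *Let the noise be standard normal and $N_*\ge\log(n/w)$. For every estimator there are an $f\in\Sigma$ and an $\ell$-adversary with*
$$\mathbb P\big(\|\hat f-f\|_\infty\ge c\,\psi(q,R)\big)\ge1/4 .$$

*Proof.* *Part 1.* Write $\psi=\psi(\bar q,\bar R)$. Let $h$ be the smallest power of two that is at least
$$\max\Big\{n\Big(\frac{\log n}n\Big)^{\frac1{2\beta+1}},\ \frac{\bar q}{1/2-\eta},\ n\Big(\frac{\bar R}n\Big)^{\frac1{\beta+1}}\Big\}.$$
Then $\delta(h)\le\psi$ and $(h/n)^\beta=O(\psi)$. For small $c_0$ the blocks of length $h$ are admissible, there are at least $2e+1$ of them, and $C_1\delta(h)\le1$.

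By Theorem 1 and continuity, the interval spanned by each of these blocks contains a point at which $|g-f|\le C_1\psi$. Given $t$, choose such points in $e+1$ alternate blocks near $t$. They are at least $h/n$ apart and within $O(h/n)$ of $t$. At these points the Taylor polynomial of degree $e$ of $g-f$ about $t$ is $O(\psi)$. By Lagrange interpolation so is its value at $t$. The statement on modality holds because $f$ is adequate.

*Part 2.* Let $s$ run through $c_0,c_0/2,c_0/4,\dots$, as long as it is at least the first term of (3). Put
$$\bar q_s=\min\{(1/2-\eta)w,\ ns^{1/\beta}\},\qquad \bar R_s=\min\{ns^{(\beta+1)/\beta},\ ws\},$$
so that $\psi(\bar q_s,\bar R_s)\le4s$. Following Lepski (1990), intersect the corresponding sets of adequate members of $\Sigma$ in this order. Take $\hat f$ from the last nonempty intersection.

For $s\ge\psi(q,R)$ the bounds are valid, so on $\Omega$ these sets all contain $f$. The smallest such $s$ is less than $2\psi(q,R)$. Part 1 applies to it, and we enlarge $C$ by a factor of $8$.

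*Part 3.* It suffices to treat each term of (3) separately. For a small $c'>0$, the class $\Sigma$ contains smooth bumps of width $h/n$ and any height up to $c'(h/n)^\beta$.

The first term is classical and needs no outliers (Tsybakov, 2009). Take $n/h$ disjoint bumps with $h\asymp n(\log n/n)^{1/(2\beta+1)}$. Their pairwise Kullback–Leibler divergences are $O(c'^2\log n)$, whereas $\log(n/h)\ge(\log n)/(2\beta+2)$ for small $c_0$. Fano's inequality gives the bound.

For the other terms, suppose that an adversary turns data from $0$ into data within total variation $1/10$ of uncorrupted data from $f_1$. Then in one of the two cases the error is at least $\|f_1\|_\infty/2$ with probability at least $0.45$.

For the second term, let $f_1$ be a bump on $(0,q/n)$, where all observations can be overwritten. For the fourth term, let $f_1\equiv c_2R/w$ and apply Theorem 2 in every window.

The third term equals $(h^*/n)^\beta=R/h^*$, where $h^*=n(R/n)^{1/(\beta+1)}$. It is dominated by the second term if $h^*<q$, and by the fourth if $h^*>w$. Otherwise apply Theorem 2 to a bump on one block whose length lies in $[h^*,2h^*)$. ∎

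Suppose that $w$ is at most of the order of the usual bandwidth $n(\log n/n)^{1/(2\beta+1)}$. Since
$$(R/n)^{\beta/(\beta+1)}\le R/w+(w/n)^\beta,$$
the rate is then the classical one plus $R/w$.

For example, let $w$ be of this order and let 49% of the data lie in patches of length $b\asymp(n/\log n)^{2\beta/(2\beta+1)}$. The rate is the same as without outliers. By Proposition 1 the robust taut string is not even uniformly consistent in this situation.

The result is simplest for a location parameter.

**Corollary** *Let $f\equiv\theta$ and $w=n$, and let the list be known, with $q\le(1/2-\eta)n$. Put $\delta=n^{-1/2}+R/n$. Under (N1) and (N2), if $C_1\delta\le1$, there is an estimator with $|\hat\theta-\theta|\le C_1\delta$ with probability at least $0.99$. For standard normal noise and a universal $c>0$, every estimator has error at least $c\delta$ with probability at least $1/4$, for some $\theta$ and some $\ell$-adversary.*

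The lower bound follows from Theorem 2 and the usual two-point bound of order $n^{-1/2}$. The upper bound is proved at the end of Section 3.1.

We show below that $|\mathcal A|\le8n^3$, so adequacy can be checked in polynomial time. For $\beta\le1$ the rate is also attained in polynomial time. On each block $I$ of length $h$, use the supremum of the $\theta$ for which $y-\theta$ is too positive. By Theorem 1 this supremum lies in $[\min_If-C_1\delta(h),\ \max_If]$, and it is one of the observations.

We do not claim an efficient algorithm for the minimizations in Theorems 3 and 4, and the constants have not been optimized. Whether the condition $N_*\ge\log(n/w)$ can be dropped is left open.

## 3 Proofs of the robustness theorems

### 3.1 Proof of Theorem 1

We use the inequality of McDiarmid (1989). If a function of $m$ independent signs changes by at most $2$ when one sign is flipped, then it exceeds its mean by $z\sqrt m$ or more with probability at most $e^{-z^2/2}$. The same bound holds for the lower tail.

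**Lemma 1** *Let $a_k\ge1$ and $\sum_k2^{-a_k}\le2$, and let $B$ be a block of length $m$.*

1. *$T_B^a$ is odd and nondecreasing in the signs. Flipping one sign changes it by at most $2$. Changing the signs on a block of level $k$ inside $B$ changes it by at most $2\gamma_k2^{k/2}$.*
2. *For independent signs $\pm1$ with mean zero, $\mathbb P(T^a_B\ge(A-1)\sqrt m)\le\eta/4$.*
3. *For independent signs $\pm1$ with means at least $D/\sqrt m$, $\mathbb P(T^a_B\le(A+1)\sqrt m)\le\eta/4$.*

*Proof.* The clipping in (5) is odd, nondecreasing and 1-Lipschitz, which gives part 1. Part 2 follows from McDiarmid's inequality, because the mean is zero and $e^{-(A-1)^2/2}=\eta/4$.

For part 3 we may assume by monotonicity that all means equal $D/\sqrt m$. Let $\mathbb E_\mu$ refer to signs with common mean $\mu\in[0,D/\sqrt m]$. Expectations are affine in each individual mean, so
$$\frac{d}{d\mu}\mathbb E_\mu T^a_B=\sum_{i\in B}\mathbb E_\mu\Delta_i,\qquad \Delta_i=\tfrac12\big(T^a_B|_{s_i=1}-T^a_B|_{s_i=-1}\big)\in[0,1].$$

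For a block $Q\subset B$ of level $k\ge1$, let $V_Q$ be the sum in (5) before clipping. The same formula applied to $V_Q$ gives $0\le\mathbb E_\mu V_Q\le\mu2^k\le D2^{k/2}$. Since $\gamma_k-D-2\ge3\sqrt{a_k}$,
$$\mathbb P_\mu\big(|V_Q|>\gamma_k2^{k/2}-2\big)\le2e^{-9a_k/2}\le\tfrac14\,2^{-a_k}.$$
With probability at least $1/2$, none of these events occurs for the blocks $Q$ containing a given $i$. In that case none of these sums is clipped for either value of $s_i$, and $\Delta_i=1$.

The derivative is therefore at least $m/2$. At $\mu=D/\sqrt m$ the mean of $T_B^a$ is at least $D\sqrt m/2=2A\sqrt m$. McDiarmid's inequality completes the proof. ∎

*The family $\mathcal A$.* We have $\sum_r2^{-\sigma(r)}\le\sum_r(r+1)^{-2}\le1$, so Lemma 1 applies to every $a\wedge a'$.

A member of $\mathcal A$ is determined by the nested sets $\{k:a_k\le2^s\}$, $s\ge1$. Their sizes are $\min\{J+1,\,2^{2^{s-1}}-1\}$. Up to and including the first full set, these sizes sum to at most $3(J+1)$. Choosing each set as a subset of the next shows that $|\mathcal A|\le2^{3(J+1)}=8n^3$.

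*The event $\Omega$.* Consider all blocks $I$, all powers of two $m$ with $|I|/m\ge144\eta^{-2}\log n$, and all pairs $a,a'$. Let $\Omega$ be the event that, for all these choices, each of the following occurs on a proportion less than $\eta/2$ of the sub-blocks $B$ of length $m$ in $I$:

- $T_B^{a\wedge a'}\ge(A-1)\sqrt m$ for the signs of $\varepsilon$;
- $T_B^{a\wedge a'}\le(A+1)\sqrt m$ for the signs of $\varepsilon+d_m$, where $d_m=D/(2\kappa\sqrt m)$.

We require the same with $-\varepsilon$ in place of $\varepsilon$. The second requirement is imposed only if (N2) holds and $d_m\le1$. The signs then have means at least $D/\sqrt m$.

By Lemma 1 and Hoeffding's inequality, each requirement fails with probability at most
$$\exp\{-\eta^2|I|/(8m)\}\le n^{-18}.$$
There are at most $4\cdot2n\cdot(J+1)\cdot64n^6\le n^{17}$ requirements. Hence $\mathbb P(\Omega)\ge1-1/n$. The value of $m$ attached to an admissible block is included, because $c_1\le\eta/12$.

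*The effect of the patches.* Let $a^*\in\mathcal A$ assign $\sigma(r)$ to the level whose weight is $u_{(r)}$. Since $\sigma(r)\le4\log_2(r+1)$, every $a\le a^*$ satisfies
$$\sum_k\gamma_ku_k\le2(D+5)R .$$

Fix such an $a$, an admissible block $I$ of length $h$, and two sign vectors that differ only on the patches. Call a sub-block *spoiled* if its two values of $T^a_B$ differ by more than $\sqrt m$. Consider a list entry with $2^k\le\ell_j<2^{k+1}$.

- If $2^k>m$, its patch meets at most $\ell_j/m+2\le\ell_j/m+6\gamma_k2^{k/2}/\sqrt m$ sub-blocks.
- If $2^k\le m$, its patch is covered by three blocks of level $k$. By Lemma 1 it contributes at most $6\gamma_k2^{k/2}$ to the sum of the absolute changes of the $T_B^a$.

Apply Markov's inequality to the sub-blocks not met by patches of the first kind. Each window then accounts for at most $q/m+6\sum_k\gamma_ku_k/\sqrt m$ spoiled sub-blocks. The block $I$ meets $h/(h\wedge w)$ windows and has $h/m$ sub-blocks. The spoiled proportion is therefore at most

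$$\frac{q+12(D+5)R\sqrt m}{h\wedge w}\le\frac12-\frac\eta2 . \tag{7}$$

*Conclusion.* The vectors $y-f$ and $\varepsilon$ differ only on the patches. On $\Omega$, (7) shows that (6) fails for $y-f$ with $a=a^*$ and every $a'$. By monotonicity $y-g$ is not too positive if $g\ge f$ on $I$.

Similarly, $y-f+d_m$ and $\varepsilon+d_m$ differ only on the patches. Hence (6) holds for $y-f+d_m$ with every $a$ and $a'=a^*$. The maximality of $m$ gives $d_m\le C_1\delta(h)$. By monotonicity $y-g$ is too positive if $g\le f-C_1\delta(h)$ on $I$. The statements about $g-y$ follow by symmetry. ∎

For the Corollary, repeat the argument with $\mathcal A$ replaced by $\{a^*\}$, with the single block $I=\{1,\dots,n\}$, and with $\log n$ replaced by $1$. Only two requirements are needed, and each fails with probability at most $e^{-18}$. When both hold, the supremum of the $\theta'$ for which $y-\theta'$ is too positive lies in $[\theta-C_1\delta,\ \theta]$.

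### 3.2 Proof of Theorem 2

Let $z\sim N(0,\mathrm{Id})$ on $\mathbb R^h$, and write $\phi$ for standard normal densities. Put $S=\sum_iz_i$, and $Z_B=|B|^{-1/2}\sum_{i\in B}z_i$ for a block $B$. Let $\mathcal D_k$ be the set of blocks of level $k$.

The variable $S$ is the score of a constant shift. The next lemma turns a decomposition of this score over blocks into a coupling.

**Lemma 2** *For each block $B$ let $\alpha_B$ be an integrable function of $(z_i)_{i\in B}$ with mean zero. Suppose that $\sum_B\alpha_B=\theta S$. For every $\epsilon>0$ there are $X\sim N(0,\mathrm{Id})$, $X'\sim N(\theta\mathbf 1,\mathrm{Id})$ and random integers $\nu_k\ge0$ with the following properties. With probability at least $1-\epsilon$, $X$ and $X'$ agree outside a union of blocks, at most $\nu_k$ of which have level $k$. Moreover, with $\Theta=e^6-1$,*

$$\mathbb E\,e^{3\nu_k}\le\Big(\prod_{B\in\mathcal D_k}\mathbb E\,e^{\Theta|\alpha_B|}\Big)^{1/2}. \tag{8}$$

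*Proof.* For a large integer $L$ we construct $X^{(j)}\sim N(j\theta\mathbf 1/L,\mathrm{Id})$, $j=0,\dots,L$. Let $z=X^{(j)}-j\theta\mathbf 1/L$ and $W=\sum_B\alpha_B^-(z)$, where $\alpha^\pm_B$ are the positive and negative parts.

If $W\le L$, select at most one block, selecting $B$ with probability $\alpha_B^-(z)/L$. Redraw the coordinates of $z$ in the selected block from the density $\alpha_B^+\phi/\mathbb E\alpha_B^+$. If $W>L$, do nothing.

Without the restriction $W\le L$, the move on $B$ would remove the density $\alpha_B^-\phi/L$. It would add the density $\alpha_B^+\phi/L$, because $\mathbb E\alpha_B^+=\mathbb E\alpha_B^-$. The new density of $z$ thus differs from $\phi\,(1+\theta S/L)$ in $L^1$ by at most
$$2\,\mathbb E[W;W>L]/L=o(1/L).$$
The density of $N(\theta\mathbf 1/L,\mathrm{Id})$ also differs from $\phi\,(1+\theta S/L)$ by $o(1/L)$. By maximal coupling, a correction made with probability $o(1/L)$ gives $X^{(j+1)}$ exactly the required law.

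This probability is the same at each step. For large $L$, therefore, no correction occurs with probability at least $1-\epsilon$. Put $X=X^{(0)}$ and $X'=X^{(L)}$, and let $\nu_k$ count the selections at level $k$.

Let $\Lambda_j$ be the value of $\sum_{B\in\mathcal D_k}|\alpha_B(z)|$ at step $j$. Given the past, a block of level $k$ is selected with probability at most $\Lambda_j/L$. Successive conditioning gives
$$\mathbb E\exp\Big(6\nu_k-\frac\Theta L\sum_{j<L}\Lambda_j\Big)\le1 .$$
All $\Lambda_j$ have the same law. The Cauchy–Schwarz and Jensen inequalities now yield
$$\big(\mathbb E\,e^{3\nu_k}\big)^2\le\mathbb E\exp\Big(\frac\Theta L\sum_{j<L}\Lambda_j\Big)\le\mathbb E\,e^{\Theta\Lambda_0}.$$
Blocks of the same level are independent, and (8) follows. ∎

At a single level we have $S=\sum_{B\in\mathcal D_k}2^{k/2}Z_B$. With many levels there is a decomposition whose terms are smaller in $L^1$. This is the source of the logarithm in (2).

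**Lemma 3** *Let $\mathcal K$ be a set of $2r$ levels, $r\ge3$. For $k\in\mathcal K$ and $B\in\mathcal D_k$ there are functions $\xi_B$ of $(z_i)_{i\in B}$ with mean zero such that*
$$\sum_{k\in\mathcal K}\sum_{B\in\mathcal D_k}2^{k/2}\xi_B=rS,\qquad \mathbb E|\xi_B|\le\frac2{\sqrt{\log r}},\qquad \mathbb E\,e^{t\xi_B}\le e^{2rt^2}\quad(t\in\mathbb R).$$

*Proof.* Put $\tau=\sqrt{\log r}\ge1$ and
$$\chi(v)=\frac{\operatorname{sign}(v)\,1\{|v|>\tau\}}{2\phi(\tau)},\qquad \chi_0(v)=\chi(v)-v .$$
For a standard normal $Z$ we have $\mathbb E Z\chi(Z)=1$, $\mathbb E|\chi(Z)|\le1/\tau$ and $|\chi|\le\sqrt{\pi r/2}$. Hence
$$\mathbb E\chi_0(Z)^2\le\mathbb E\chi(Z)^2\le\sqrt{\pi r/2}.$$
Since $\chi(Z)$ is symmetric and bounded, $\mathbb Ee^{t\chi(Z)}\le e^{\pi rt^2/4}$. By the Cauchy–Schwarz inequality,
$$\mathbb Ee^{t\chi_0(Z)}\le e^{(\pi r/2+1)t^2}\le e^{2rt^2}.$$

Let $\mathcal K_0$ consist of the $r$ lowest levels of $\mathcal K$. At these levels put $\xi_B=\chi(Z_B)$. For a block $Q$ at one of the other $r$ levels put
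$$\xi_Q=-\frac1r\sum_{k\in\mathcal K_0}G_{k,Q},\qquad G_{k,Q}=|Q|^{-1/2}\sum_{B\in\mathcal D_k,\,B\subset Q}2^{k/2}\chi_0(Z_B).$$
The lower levels contribute $rS+\sum_{k\in\mathcal K_0}\sum_{B\in\mathcal D_k}2^{k/2}\chi_0(Z_B)$. Each upper level cancels a fraction $1/r$ of the second term. This proves the identity.

Each $G_{k,Q}$ is a normalized sum of independent copies of $\chi_0(Z)$, so it satisfies the exponential bound. By convexity so does $\xi_Q$.

The function $\chi_0$ is odd and orthogonal to the identity. Its Hermite expansion therefore contains only degrees of at least $3$. For nested blocks $B'\subset B$ of levels $j\le k$, the correlation of $Z_{B'}$ and $Z_B$ is $2^{-(k-j)/2}$. It follows that
$$\mathbb E\chi_0(Z_{B'})\chi_0(Z_B)\le2^{-3(k-j)/2}\,\mathbb E\chi_0(Z)^2 .$$
Disjoint blocks contribute nothing. Summing over the $|Q|2^{-j}$ nested pairs gives
$$\mathbb EG_{j,Q}G_{k,Q}\le2^{-(k-j)}\,\mathbb E\chi_0(Z)^2 .$$
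Consequently
$$\mathbb E\xi_Q^2\le\frac3r\sqrt{\frac{\pi r}2}\le\frac4{\sqrt r}\le\frac4{\log r}.\qquad∎$$

We now prove the theorem.

*Choice of levels.* Rank the levels by decreasing $u_k$. Let group $s$ consist of the levels with ranks $2^s,\dots,2^{s+1}-1$, and let $v_s=u_{(2^{s+1}-1)}$. Every weight in group $s+1$ is at most $v_s$. Hence, for a universal $C'$,

$$R\le C'\Big(u_{(1)}+\sum_{s\ge7}2^s\sqrt s\,v_s\Big). \tag{9}$$

Take $s\ge7$ with $v_s>0$. For $k$ in group $s$ put
$$n_k=v_s2^{-k/2}\le N_k,\qquad \pi_k=n_k2^k/h\le q/h\le1 .$$
Discard the $4s$ highest levels of the group. As $\pi_k$ is proportional to $2^{k/2}$, the other levels have $\pi_k\le4^{-s}$. Discard also the levels with $2^{-s}<n_k<2^s$, of which there are at most $4s$.

At least $2^s-8s\ge2^{s-1}$ levels remain. Keep $2r_s$ of them, where $r_s=2^{s-2}$, and apply Lemma 3. With $\zeta=1/(120\,\Theta)$, set
$$\alpha_B=\zeta\,\pi_k\sqrt{\log r_s}\;\xi_B,\qquad B\in\mathcal D_k .$$

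For the level of rank one put $n_k=N_k$, $\pi_k=N_k2^k/h\le1$ and $\alpha_B=\zeta\pi_kZ_B$. All other $\alpha_B$ are zero. Then $\sum_B\alpha_B=\theta S$, where by (9)
$$\theta=\frac\zeta h\Big(u_{(1)}+\sum_{s\ge7}v_sr_s\sqrt{\log r_s}\Big)\ge\frac{c_2R}h$$
for a universal $c_2>0$.

*The number of patches.* At every level in use we have
$$\mathbb E|\alpha_B|\le2\zeta\pi_k,\qquad \mathbb Ee^{t\alpha_B}\le\exp(2\zeta^2\pi_kt^2).$$
The second bound uses $\pi_kr_s\log r_s\le1$. The inequality $e^{|v|}\le1+|v|+2(\cosh v-1)$ gives
$$\mathbb Ee^{\Theta|\alpha_B|}\le1+6\Theta\zeta\pi_k=1+\pi_k/20 .$$

Apply Lemma 2 with $\epsilon=e^{-N_*}/20$. There are $h2^{-k}$ blocks of level $k$, so (8) yields $\mathbb Ee^{3\nu_k}\le e^{n_k/40}$. By Markov's inequality for $e^{3\nu_k}-1$, and because $N_k\ge\max(n_k,N_*)$,
$$\mathbb P(\nu_k>N_k)\le\big(e^{n_k/40}-1\big)e^{-3N_k}\le\frac{n_ke^{-n_k}}{40}\,e^{-N_*}\le\frac{\min(n_k,1/n_k)}{40}\,e^{-N_*}.$$

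Within group $s$ the numbers $n_k$ differ by factors of at least $\sqrt2$ and avoid $(2^{-s},2^s)$. Hence the sum of $\min(n_k,1/n_k)$ over the levels kept from this group is at most $7\cdot2^{-s}$. The sum over all levels in use is at most $2$.

With probability at least $1-e^{-N_*}/10$, therefore, $X$ and $X'$ agree outside a union of at most $N_k$ blocks of each level $k$. The list contains $N_k$ entries in $[2^k,2^{k+1})$, so these blocks are permitted patches.

*General means.* Put $\rho_i=(\mu_i'-\mu_i)/\theta\in[-1,1]$, and let $U\sim N(0,\mathrm{Id})$ be independent of $(X,X')$. Apply the map
$$v_i\mapsto\mu_i+\rho_iv_i+\sqrt{1-\rho_i^2}\,U_i$$
to the coordinates of both $X$ and $X'$. The images have laws $N(\mu,\mathrm{Id})$ and $N(\mu',\mathrm{Id})$, and they agree wherever $X$ and $X'$ do. ∎
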